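# Forced Interpolation in Regularized Two-Layer ReLU Networks: Tight Bounds on the Number of Samples that Switch Off Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a few extra samples can force every optimal two-layer ReLU network with weight decay to interpolate an arbitrary data set exactly. For $n$ inputs with angular separation $\eta$ in dimension $d\gtrsim\log(n/\eta)$, it suffices to add $O(\log^2(n/\eta))$ samples, whatever the regularization parameter. These samples are drawn without looking at the data, work for all bounded labels at once, and tolerate inverse-polynomial perturbations. We also show that (i) this number is optimal, and drops to $\Theta(\log(n/\eta))$ if no perturbation has to be tolerated, (ii) in high dimension, the least number of non-zero residuals on a set of data of positive measure is $\frac12\log_2^2n+O(\log n)$, and (iii) on $n\ge d^2$ Gaussian inputs, almost every label vector leaves $\Omega((d/\log n)^{2/3})$ non-zero residuals.

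## 1 Introduction

Fix inputs $x_1,\dots,x_n\in\mathbb R^d$, stacked as the rows of $X$, labels $y\in\mathbb R^n$ and $\beta>0$. With $\sigma(t)=\max\{t,0\}$, a network $\theta=\{(u_i,\alpha_i)\}_{i=1}^m$ computes $f_\theta(x)=\sum_i\alpha_i\sigma(x\cdot u_i)$ and has training loss

$$\mathcal L_\beta(\theta)=\frac12\sum_{j=1}^n\big(f_\theta(x_j)-y_j\big)^2+\frac\beta2\sum_{i=1}^m\big(\|u_i\|^2+\alpha_i^2\big).\tag{1}$$

We call $\theta$ *optimal* if it minimizes (1) over all widths. Wang, Lacotte and Pilanci (2022) showed that the minimum is attained at some width $m^*\le n+1$. They also showed that the optimal networks are exactly the solutions of a convex program, up to permuting and splitting neurons. In particular, these networks use at most one direction for each activation cone and output sign.

This leaves open how much weight decay restricts the optimal set. One test is whether a new sample with an arbitrary label can be fitted exactly at no cost. For the lasso with a generic design it cannot. The solution is unique (Tibshirani, 2013), so a residual vanishes only if its label equals the prediction made from the other samples. Hence, for almost all data, all $n$ residuals are non-zero.

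We show that the characterization of Wang et al. has no refinement of this kind. The optimal set of $k$ samples can contain an interpolant of every bounded labeling of $n$ other, prescribed inputs. Their bound of one direction per cone implies that this needs $k\ge\log_2n-1$. We prove that this order is attained. If the $k$ samples must tolerate perturbation, the bound improves to order $\log^2n$ and no further.

### 1.1 Prior and related work

The convex program is due to Pilanci and Ergen (2020), and the bound of one neuron per cone also appears in de Dios and Bruna (2020). Mishkin and Pilanci (2023) proved that the optimal set of the program is a polytope and gave criteria for uniqueness. Further uniqueness results are due to Boursier and Flammarion (2023) and Del Grande, Brune and Carioni (2026).

The closest work is Kim, Mishkin and Pilanci (2025), who construct particular data sets with a continuum of optimal predictors. We borrow their strategy of designing the dual solution first. To our knowledge, earlier examples neither interpolate prescribed data nor produce a zero residual on an open set of data.

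Our construction uses the random subset-sum theorem of Lueker (1998), which Pensia et al. (2020) applied to pruning. Our lower bounds use Sard's theorem, the theorem of Kiefer and Wolfowitz (1960) on optimal designs, and a rank estimate on the Boolean cube in the spirit of Keevash and Sudakov (2005).

### 1.2 Summary of our contributions

In Section 2, we define forced interpolation and relate it to the optimal set of the added samples.

In Section 3, we construct $O(\log^2(n/\eta))$ samples that stably force interpolation (Theorem 1).

In Section 4, we prove a matching lower bound in both $n$ and $\eta$ (Theorem 2). We also find the least generic number of non-zero residuals, with its leading constant in high dimension (Theorem 3).

In Section 5, we prove a polynomial lower bound on this number for Gaussian inputs (Theorem 4).

### 1.3 Notations

Norms are Euclidean unless indicated, and $C,c>0$ are absolute constants that may change from line to line. Unit vectors are *$\eta$-separated* if the sine of the angle between any two is at least $\eta$. For inputs $z_1,\dots,z_k$ and $\lambda\in\mathbb R^k$, let

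$$g_\lambda(u)=\sum_j\lambda_j\sigma(z_j\cdot u).$$

We call $\lambda$ *feasible* if $|g_\lambda(u)|\le\|u\|$ for all $u$. A *peak* of a feasible $\lambda$ is a unit vector $w$ with $g_\lambda(w)=\pm1$, and this value is its *sign*. Given unit vectors $w_a$, signs $\gamma_a$ and weights $c_a\ge0$, the *network with weights $c$* has neurons $(\sqrt{c_a}\,w_a,\gamma_a\sqrt{c_a})$. It computes $\sum_ac_a\gamma_a\sigma(x\cdot w_a)$.

## 2 Anchors and forced interpolation

We begin with a known optimality condition (see Mishkin and Pilanci, 2023; Kim et al., 2025). All proofs are in the appendices.

**Lemma 1.** *Let $\lambda=(y-f_\theta(X))/\beta$. Then $\theta$ is optimal if and only if $\lambda$ is feasible and each non-zero neuron has the form $(\sqrt c\,w,\gamma\sqrt c)$ for a peak $w$ of sign $\gamma$. All optimal networks share the same $\lambda$. A feasible $\lambda\in\mathbb R^k$ has at most $2^{k+1}$ peaks.*

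Samples with zero residual do not contribute to $g_\lambda$, which gives the following.

**Lemma 2.** *Let $A$ and $S$ be two lists of samples. A network that interpolates $S$ is optimal for $A\cup S$ if and only if it is optimal for $A$. If such an optimal network exists, every optimal network for $A\cup S$ interpolates $S$.*

**Definition 1 (Forced interpolation).** A list $A=\{(z_j,b_j)\}_{j=1}^k$ of samples, called *anchors*, *forces interpolation* on $X$ if, for every $y\in[-1,1]^n$, every optimal network for $A\cup(X,y)$ satisfies $f_\theta(X)=y$. It does so *stably* if every list in a neighborhood of $A$ does so too.

**Example 1.** In $\mathbb R^4$, give the eight inputs $\pm e_l$ the label $1+\beta/2$. With all $\lambda_j=\frac12$ we have $g_\lambda(u)=\frac12\|u\|_1$, whose peaks are $\varepsilon/2$ for $\varepsilon\in\{\pm1\}^4$. By Lemma 1, the weights $c_\varepsilon=\frac14+t\,\varepsilon_1\varepsilon_2\varepsilon_3\varepsilon_4$ are optimal for $|t|\le\frac14$. They predict $\frac34-t$ at $x=\frac12(1,1,1,1)$. So a ninth sample at $x$ with any label in $[\frac12,1]$ is fitted exactly, however large $\beta$ is.

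## 3 Few anchors force interpolation of arbitrary data

**Theorem 1.** *Let $n\ge1$, $\beta>0$ and $\eta,\delta\in(0,\frac12]$. Set*

$$L=\log\frac n{\eta\delta},\qquad M=\frac{nd(\beta+1/\beta)}{\eta\delta},$$

*and suppose $d\ge CL$. There is a random list $A$ of at most $CL^2$ anchors, whose law depends only on $n,d,\eta,\delta,\beta$, with the following properties.*

1. *Its inputs are unit vectors, and its labels are at most $M^C$ in absolute value.*
2. *For every $\eta$-separated $X$ with at most $n$ rows, with probability at least $1-\delta$, the list $A$ forces interpolation on $X$. On the same event, this remains true after moving each anchor input, each anchor label and each row of $X$ by at most $M^{-C}$.*

*If tolerance to perturbation is not required, $CL$ anchors suffice.*

**Corollary 1.** *On the event of Theorem 1, the optimal value for $A\cup(X,y)$ is the same for all $y\in[-1,1]^n$. If some rows of $X$ are held out of training, every assignment of values in $[-1,1]$ to them is attained by an optimal network. If $X$ has $n$ rows, then $m^*\ge n$ for almost every $y\in[-1,1]^n$.*

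Thus the sample size in the bound on $m^*$ cannot be replaced by the number of non-zero residuals, or by any polynomial in that number.

The anchor labels have to be polynomially large. Comparison with the zero network shows that an optimal network for $A$ has $\sum_i|\alpha_i|\|u_i\|\le\|b\|^2/(2\beta)$. By the usual Rademacher bound, fitting all sign vectors on $n$ unit inputs needs this sum to reach $\sqrt n/2$. Hence $\|b\|^2\ge\beta\sqrt n$.

### 3.1 Cubes of optimal neurons

Let $\mathcal A$ consist of one or two copies of $\{\pm1\}^r$, with a sign $\gamma_a$ that is constant on each copy. Let $\mathcal Q\subseteq\mathbb R^{\mathcal A}$ be the space of functions that are polynomials of degree at most two on each copy.

**Definition 2 (Cube design).** A *cube design* consists of unit vectors $z_1,\dots,z_k$, a vector $\lambda\in\mathbb R^k$ and unit vectors $(w_a)_{a\in\mathcal A}$ such that:

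- **(D1)** For each $j$ and each copy, the function $\varepsilon\mapsto\operatorname{sign}(z_j\cdot w_\varepsilon)$ is a coordinate $\varepsilon_l$ or its negative.
- **(D2)** We have $g_\lambda(u)=\gamma_aw_a\cdot u$ near each $w_a$, and $|g_\lambda(u)|\le\max_aw_a\cdot u$ everywhere.
- **(D3)** The rows of the matrix $\Phi_{ja}=\gamma_a\sigma(z_j\cdot w_a)$ span $\mathcal Q$.

Keeping all the peaks on the unit sphere appears to impose $|\mathcal A|$ equations. By (D1), only $\dim\mathcal Q=O(r^2)$ of them are independent, and this is why the cubes survive perturbation.

**Proposition 1.** *Given a cube design and $B\ge1$, set $b=\beta\lambda+B\Phi\mathbf 1$. Let $\Gamma\ge2$ bound $k$, $|\mathcal A|$, $\|\lambda\|$, $B$, $\beta$, $1/\beta$, every $1/|z_j\cdot w_a|$, and the inverse of the least non-zero singular value of $\Phi$.*

*Move each $z_j$ and $b_j$ by at most $\rho\le\Gamma^{-C}$. Then there are unit vectors $w'_a$ and numbers $c'_a$, with*

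$$\|w'_a-w_a\|\le\Gamma^C\rho,\qquad|c'_a-B|\le\Gamma^C\rho,$$

*such that for every $\mu\perp\mathcal Q$ with $c'+\mu\ge0$, the network with directions $w'_a$, signs $\gamma_a$ and weights $c'+\mu$ is optimal for the moved anchors.*

### 3.2 Changing one prediction at a time

Next we need vectors $\mu\perp\mathcal Q$ that act on a single input. We use a randomly rotated box with some very short edges. For each input, it has a tiny four-dimensional face that is cut by the hyperplane of that input and by no other.

**Proposition 2.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $h=\lceil C_1L\rceil$, $r=2h$, $d\ge2r$ and $\omega=e^{-c_1h}$. Set $\kappa_l=\omega$ for $l\le h$ and $\kappa_l=(1/h-\omega^2)^{1/2}\ge\omega$ for $h<l\le r$. Let $e_1,\dots,e_d$ be a uniformly random orthonormal basis, and let $u_\varepsilon=\sum_{l\le r}\kappa_l\varepsilon_le_l$.*

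*For every $\eta$-separated $X$ with at most $n$ rows, with probability at least $1-\delta$, there are functions $\mu_i:\{\pm1\}^r\to\mathbb R$, orthogonal to all polynomials of degree at most two, such that*

$$\sum_\varepsilon\mu_i(\varepsilon)\,\sigma(x_j\cdot u_\varepsilon)=\mathbf 1(i=j),\qquad\|\mu_i\|_\infty\le\sqrt d/\omega^2 .$$

Positive neurons alone compute convex functions. To fit arbitrary labels, the proof of Theorem 1 places a second box, of negative neurons, very close to the first.

## 4 Lower bounds and the number of non-zero residuals

**Theorem 2.** *Let $d\ge2$, $n\ge3$ and $\eta\in(0,\frac12]$.*

1. *If $k$ anchors force interpolation on some $X$ with $n$ rows, then $k\ge\log_2n-1$. If they do so stably, then $k\ge c\log^2n$.*
2. *Suppose that $\mathbb R^d$ contains $n$ vectors that are $\eta$-separated. If a random list of $k$ anchors forces interpolation with probability at least $\frac12$ on each $\eta$-separated $X$ with at most $n$ rows, then $k\ge c\log(n/\eta)$. If it does so stably, then $k\ge c\log^2(n/\eta)$.*

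For constant $\delta$, both counts in Theorem 1 are therefore optimal up to a constant factor.

We now drop the distinction between anchors and data. For fixed $\beta$, let $k^*(n,d)$ be the least $k$ such that, on a set of $(X,y)$ of positive Lebesgue measure, the optimal networks have at most $k$ non-zero residuals. For the lasso the corresponding number is $n$.

**Theorem 3.** *Let $n\ge2$. For every $d$ we have $k^*(n,d)\ge c\log^2n$. If $d\ge\log_2n+2$, then $k^*(n,d)\le\frac12\log_2^2n+O(\log n)$, and this is witnessed by an open set of data. If also $d\ge\log_2^2n$, then*

$$k^*(n,d)=\tfrac12\log_2^2n+O(\log n).$$

The lower bounds rest on two facts about generic inputs. They apply to negative peaks as well, on replacing $\lambda$ by $-\lambda$.

**Proposition 3.** *For almost every $Z\in\mathbb R^{k\times d}$, the following holds for every feasible $\lambda$. Let $F$ be the set of positive peaks and $P=\{j:\lambda_j>0\}$.*

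1. *Each $u\in F$ can be written as $u=\sum_js_j(u)\lambda_jz_j$, where $s_j(u)\in[0,1]$, and $s_j(u)=\mathbf 1(z_j\cdot u>0)$ whenever $z_j\cdot u\ne0$.*
2. *For $j\in P$ and $u\in F$ we have $z_j\cdot u\neq0$. The Boolean vector $(s_j(u))_{j\in P}$ determines $u$.*
3. *The functions $u\mapsto s_j(u)\,(v\cdot u)$ on $F$, for $\lambda_j\ne0$ and $v\in\mathbb R^d$, span a space $V$ of dimension at most $k$. This space contains all quadratic forms.*

**Proposition 4.** *For almost every $Z\in\mathbb R^{k\times d}$, every feasible $\lambda$ has at most $2^{C\sqrt k}$ peaks. If $d\ge k$, it has at most $C\,2^{\sqrt{2k}}$ peaks.*

## 5 Gaussian inputs

Our anchors fill an open set, but their inputs are carefully arranged. In high dimension, choosing only the labels is far less effective.

**Theorem 4.** *Let $X$ have independent standard Gaussian entries, with $n\ge d^2$ and $d\ge2$. With probability at least $1-C/n$, for every $\beta>0$ and almost every $y$, the optimal networks have at least $c\,(d/\log n)^{2/3}$ non-zero residuals.*

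We do not have a matching upper bound for Theorem 4.

## A Proofs of main results

The sets of data considered below are semialgebraic, hence measurable, because the optimum of (1) is attained at bounded width.

### A.1 Proof of Theorem 1 and Corollary 1

Take $r,\omega,\kappa_l,e_l,u_\varepsilon$ from Proposition 2, and set

$$H=\sqrt d/\omega^2,\qquad B=6nH+1,\qquad\tau=\frac1{B2^r}.$$

Let $\bar e_l=e_l\cos\tau+e_{r+l}\sin\tau$ and $\bar u_\varepsilon=\sum_{l\le r}\kappa_l\varepsilon_l\bar e_l$, so that $\|u_\varepsilon-\bar u_\varepsilon\|\le\tau$. The vectors $w_a$ are the $u_\varepsilon$, with sign $+1$, and the $\bar u_\varepsilon$, with sign $-1$.

Let $(p_l,\bar p_l)_{l\le r}$ be the basis of $\operatorname{span}(e_1,\dots,e_{2r})$ dual to $(\kappa_le_l,\kappa_l\bar e_l)_{l\le r}$. These vectors have norm at most $1/(\omega\sin\tau)$, and

$$p_l\cdot u_\varepsilon=\bar p_l\cdot\bar u_\varepsilon=\varepsilon_l,\qquad p_l\cdot\bar u_\varepsilon=\bar p_l\cdot u_\varepsilon=0 .$$

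**Part 1: The dual solution.** Define

$$\begin{aligned}T(s,t)&=\sigma(t+2s)+\sigma(t-2s)-\sigma(t+s)-\sigma(t-s)\\&=\max\{2|s|,|t|\}-\max\{|s|,|t|\}.\end{aligned}$$

Then $0\le T\le|s|$. Moreover, $T=|s|$ if $|t|\le|s|$, and $T=0$ if $|t|\ge2|s|$. The function

$$g(u)=\sum_{l\le r}T(\kappa_le_l\cdot u,\;3\bar p_1\cdot u)-\sum_{l\le r}T(\kappa_l\bar e_l\cdot u,\;3p_1\cdot u)$$

equals $g_\lambda$ for multipliers $\lambda_j=\pm1$ on the $8r$ inputs

$$3\bar p_1+q\kappa_le_l,\qquad3p_1+q\kappa_l\bar e_l\qquad(l\le r,\ q\in\{\pm1,\pm2\}).\tag{2}$$

An input of the first kind has inner product $q\kappa_l^2\varepsilon_l$ with $u_\varepsilon$. Its inner product with $\bar u_\varepsilon$ is within $2$ of $3\varepsilon_1$. The second kind is symmetric. So (D1) holds, and all these inner products are at least $\omega^2$ in absolute value.

Near $u_\varepsilon$, the second sum in $g$ vanishes and the first equals $\sum_l\kappa_l|e_l\cdot u|=u_\varepsilon\cdot u$. Symmetrically, $g(u)=-\bar u_\varepsilon\cdot u$ near $\bar u_\varepsilon$. Everywhere,

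$$-\max_\varepsilon\bar u_\varepsilon\cdot u\le g(u)\le\max_\varepsilon u_\varepsilon\cdot u .$$

This proves (D2).

**Part 2: Stabilizing the design.** Add, with multiplier zero, the inputs

$$\pm(2p_l+s\,p_j+\bar p_1),\qquad\pm(2\bar p_l+s\,\bar p_j+p_1)\qquad(l,j\le r,\ s\in\{0,1\}).\tag{3}$$

They satisfy (D1), with inner products at least $1$ in absolute value. By (D1), every row of $\Phi$ lies in $\mathcal Q$.

In the first family of (3), subtract the row with $s=0$ from the row with $s=1$. The result is $\pm\varepsilon_j(1\pm\varepsilon_l)/2$ on the positive copy and zero on the negative copy. The sum and the difference of these two functions are $\varepsilon_j\varepsilon_l$ and $\varepsilon_j$, and $j=l$ gives the constant. The second family does the same for the negative copy. So every element of the orthogonal monomial basis of $\mathcal Q$ is a signed sum of four rows, which proves (D3).

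Rescale all inputs to unit length, and rescale the multipliers inversely. The quantities $2^r$, $1/\omega$, $B$ and $1/\tau$ are $M^{O(1)}$, and so are the rescaling factors and their inverses. The explicit expressions for the monomials show that the least non-zero singular value of $\Phi$ is at least $M^{-O(1)}$. Hence Proposition 1 applies with $\Gamma=M^{O(1)}$.

Let $A$ consist of these $O(r^2)$ inputs with labels $b=\beta\lambda+B\Phi\mathbf 1$. Property 1 follows.

**Part 3: Fitting the labels.** Work on the event of Proposition 2, and extend each $\mu_i$ by zero to the negative copy, so that $\mu_i\perp\mathcal Q$. Move the anchors and the rows of $X$ by at most $\rho$, and call the moved rows $x'_j$. With $w',c'$ from Proposition 1, define

$$R_{ji}=\sum_a\mu_i(a)\,\sigma(x'_j\cdot w'_a),\qquad y^0_j=\sum_ac'_a\gamma_a\,\sigma(x'_j\cdot w'_a).$$

At $\rho=0$ we have $R=I$ and $|y^0_j|\le B2^r\tau=1$. All these entries move by at most $M^{O(1)}\rho$. So for $\rho\le M^{-C}$ with $C$ large,

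$$\|R^{-1}\|_{\infty\to\infty}\le2,\qquad\|y^0\|_\infty\le2,\qquad c'\ge B-1 .$$

Given labels with $\|y\|_\infty\le1$, put $t=R^{-1}(y-y^0)$ and $\mu=\sum_it_i\mu_i$. Then $\|t\|_\infty\le6$, so $\|\mu\|_\infty\le6nH=B-1$ and $c'+\mu\ge0$. The network with weights $c'+\mu$ is optimal for the moved anchors, and it outputs $y^0+Rt=y$. Lemma 2 gives property 2.

Without perturbation, the anchors (3) have zero residual and can be deleted by Lemma 2. The $8r$ anchors (2) remain.

**Part 4: The corollary.** For each $y$ we have found an interpolant that is optimal for $A$. With Lemma 2, this gives the first two claims. For the third, every optimal network uses peaks from a finite set determined by $A$. The outputs on $X$ of such networks with fewer than $n$ neurons lie in finitely many proper subspaces of $\mathbb R^n$. ∎

### A.2 Proof of Theorem 2

Suppose that $A$ forces interpolation on $X$. By Lemmas 1 and 2,

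$$\text{the vectors }\sigma(Xw),\text{ over the peaks }w\text{ for }A,\text{ span the whole label space.}\tag{4}$$

So there are at least $n$ peaks, and $2^{k+1}\ge n$. In the stable case we may perturb $A$ so that Proposition 4 applies, which gives $2^{C\sqrt k}\ge n$. This proves the first part.

For the second part, let $\phi=\arcsin\eta$. Let $X$ consist of the three points at angles $\psi-\phi$, $\psi$, $\psi+\phi$ on a fixed great circle, where $\psi$ is uniform and independent of $A$. These points are $\eta$-separated.

For a fixed $w$, the function $x\mapsto x\cdot w$ changes sign on this arc with probability at most $2\phi/\pi\le\eta$. If no peak changes sign there, every $\sigma(Xw)$ lies in the two-dimensional column space of $X$, and (4) fails. So anchors that are independent of $X$ and have at most $N$ peaks succeed with probability at most $N\eta$.

Without stability we take $N=2^{k+1}$. With stability, there is a $\rho>0$ such that, with probability at least $\frac14$ over $(A,X)$, the whole $\rho$-ball around $A$ forces interpolation. Replace $A$ by a uniform point of this ball. The new anchors are independent of $X$, and almost surely have at most $N=2^{C\sqrt k}$ peaks.

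In both cases $N\ge1/(4\eta)$, and $N\ge n$ by the first part. Hence $n/\eta\le4N^2\le N^4$. Since also $k\ge1$, the claims follow. ∎

### A.3 Proof of Theorem 3

**Part 1: Lower bounds.** Fix $K\subseteq[n]$ of size $k$. If the residual is supported in $K$, Lemma 2 shows that $y_{K^c}$ lies in the span of the vectors $\sigma(X_{K^c}w)$, where $w$ ranges over the peaks for $(X_K,y_K)$. This span does not depend on $y_{K^c}$.

By Fubini's theorem and Proposition 4, such data form a null set unless $n-k\le2^{C\sqrt k}$. For $k=0$ there are no peaks, so the set is null as well. This gives $k^*\ge c\log^2n$.

If $d\ge\log_2^2n$, then either $k>\log_2^2n$, or $k\le d$ and $n-k\le C2^{\sqrt{2k}}$. In both cases $k\ge\frac12\log_2^2n-O(\log n)$.

**Part 2: Upper bound.** Let $r=\lceil\log_2n\rceil+1\le d$, and take one positive copy $w_\varepsilon=r^{-1/2}\sum_{l\le r}\varepsilon_le_l$. Use the inputs $\pm e_l$ with multiplier $r^{-1/2}$, and the inputs $(2e_l+e_j)/\sqrt5$ for $l<j\le r$ with multiplier zero.

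Then $g_\lambda(u)=\max_\varepsilon w_\varepsilon\cdot u$. The rows of $\Phi$ are proportional to $1\pm\varepsilon_l$ and $(1+\varepsilon_l)(2+\varepsilon_j)$, which span $\mathcal Q$. So this is a cube design with

$$k=2r+\binom r2=\tfrac12\log_2^2n+O(\log n).$$

If $k\ge n$ there is nothing to prove.

The $2^{r-1}$ functions $x\mapsto\sigma(x\cdot w_\varepsilon)$ with $\varepsilon_1=1$ have their kinks on distinct hyperplanes, so they are linearly independent. Therefore the vectors $(\sigma(x\cdot w_\varepsilon))_\varepsilon$, for $x\in\mathbb R^d$, span a space of dimension at least $2^{r-1}\ge n$. Since $\dim\mathcal Q\le k$, we can choose $x_1,\dots,x_{n-k}$ whose vectors are independent modulo $\mathcal Q$. Thus there are $\mu_i\perp\mathcal Q$ with $\sum_\varepsilon\mu_i(\varepsilon)\sigma(x_j\cdot w_\varepsilon)=\mathbf 1(i=j)$.

Take $B=1$ in Proposition 1, and label the $x_j$ by the network with all weights equal to $1$. Now perturb all $n$ samples slightly. In the notation of Part 3 of A.1, $R$ is close to $I$, $y^0$ is close to $y$, and $c'$ is close to $\mathbf 1$. The correction $\mu$ is therefore small, and $c'+\mu>0$. By Lemma 2, these $n-k$ residuals vanish on an open set of data. ∎

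### A.4 Proof of Theorem 4

Let $k=\lfloor c_2(d/\log n)^{2/3}\rfloor$, where $c_2$ is a small constant. We show that the labels with at most $k$ non-zero residuals form a null set. This is clear for $k=0$, so assume $k\ge1$. Then $d$ and $n$ are large, and $k\log n=O(\sqrt n)$.

**Part 1: Properties of the inputs.** Let $G$ be an $N\times k$ standard Gaussian matrix. With probability at least $1-Ce^{-t^2/2}$, its singular values are within $\sqrt k+t$ of $\sqrt N$, and $\|G\|_{2\to4}\le(3N)^{1/4}+\sqrt k+t$. The second bound is Chevet's inequality with Gaussian concentration (see Vershynin, 2018).

Also, slabs in $\mathbb R^k$ have VC dimension $O(k)$, and $\mathbb P(|\mathcal N(0,1)|\le0.1)<0.08$. So, except with probability $e^{O(k\log N)-cN}$, every unit vector $v$ has at most $N/8$ entries of $Gv$ in $[-0.1,0.1]$.

Apply these facts to $X_K^\top$ and, conditionally on $X_K$, to the other rows projected on the row space of $X_K$. Take $t=C\sqrt{k\log n}$ and a union bound. With probability at least $1-C/n$, the following hold for all $|K|=k$ and all unit $v$ in the row space of $X_K$:

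- **(a)** $X_KX_K^\top/d=I+E$, where $\|E\|\le\Delta:=C\sqrt{k\log n/d}\le\frac14$.
- **(b)** $\sum_{i\notin K}(x_i\cdot v)^4\le Cn$.
- **(c)** At most $n/8$ indices $i\notin K$ satisfy $|x_i\cdot v|\le0.1$.

Almost surely, Proposition 3 applies to every $X_K$.

**Part 2: Peaks of the same sign are close.** Fix $K$ and $y_K$. Write the dual function of this subproblem as $g_\lambda$ for the rescaled inputs $Z=X_K/\sqrt d$. Let $\lambda_\pm$ be the positive and negative parts of $\lambda$. Feasibility at $Z^\top\lambda_\pm$ gives

$$\|\lambda_\pm\|^2-\Delta\|\lambda\|\|\lambda_\pm\|\le2\|\lambda_\pm\|,$$

and hence $\|\lambda\|\le8$.

Let $u=Z^\top\xi$ be a positive peak, where $\xi_j=s_j\lambda_j$ as in Proposition 3. Suppose $\lambda_j<0$ and $\xi_j\ne0$. Then $0\le z_j\cdot u=\xi_j+(E\xi)_j$, so $|\xi_j|\le|(E\xi)_j|$. These coordinates of $\xi$ therefore have norm at most $8\Delta$.

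Let $\zeta$ be the restriction of $\lambda$ to $\{j:\lambda_j>0,\ s_j=0\}$. Put $v=Z^\top\zeta$ and $t=Z(u+v)=(I+E)(\xi+\zeta)$. Feasibility gives

$$\sum_j\lambda_j\big[\sigma(t_j)-s_jt_j\big]=g_\lambda(u+v)-u\cdot(u+v)\le\tfrac12\|v\|^2\le\tfrac58\|\zeta\|^2 .$$

Each bracket is non-negative and $1$-Lipschitz in $t_j$, and it vanishes at $t_j=z_j\cdot u$. The support of $\zeta$ contributes at least $\zeta\cdot t\ge\|\zeta\|^2-8\Delta\|\zeta\|$. For $\lambda_j<0$ we have $t_j-z_j\cdot u=(E\zeta)_j$, so these indices contribute at least $-8\Delta\|\zeta\|$. The remaining terms are non-negative.

Hence $\|\zeta\|=O(\Delta)$ and $\|\xi-\lambda_+\|=O(\Delta)$. So the set $F$ of positive peaks has diameter $O(\Delta)$.

**Part 3: Many inputs see a linear model.** Suppose $F\ne\emptyset$ and fix $u_0\in F$. By Proposition 3, the polynomials of degree at most two span at most $2k$ dimensions on $F$.

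The Kiefer–Wolfowitz theorem states that, for a $D$-dimensional space of functions on a finite set, some probability measure $\pi$ satisfies $\max f^2\le D\,\mathbb E_\pi f^2$ for every $f$ in the space. We apply it to $f(u)=(x_i\cdot(u-u_0))^2$, sum over $i$, and use (b):

$$\sum_{i\notin K}\max_{u\in F}\big(x_i\cdot(u-u_0)\big)^4\le Ckn\Delta^4\le Cc_2^3\,n .$$

For small $c_2$, at most $n/8$ terms exceed $10^{-4}$. Together with (c), this shows that $x_i\cdot u$ has constant sign on $F$ for all but $n/4$ indices $i\notin K$. The same holds for the negative peaks.

At least $n/2-k>2k$ indices remain. On them, the outputs of all optimal networks for $(X_K,y_K)$ lie in one subspace of dimension at most $2k$, because all peaks lie in the row space of $X_K$. This subspace depends only on $X$, $y_K$ and $\beta$. Lemma 2 and Fubini's theorem complete the proof. ∎

## B Proofs of intermediate results

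### B.1 Proof of Lemmas 1 and 2

Write $\hat y=f_\theta(X)$. For any network $\theta'$ with outputs $\hat y'$, expanding the square gives

$$\mathcal L_\beta(\theta')=\tfrac12\|\hat y-y\|^2+\beta\lambda\cdot\hat y+\tfrac12\|\hat y'-\hat y\|^2+\beta\sum_i\Big[\tfrac12\big(\|u_i'\|^2+\alpha_i'^2\big)-\alpha'_ig_\lambda(u'_i)\Big].$$

If $\lambda$ is feasible, each bracket is non-negative. It vanishes exactly for zero neurons and neurons of the stated form. This proves sufficiency, and shows that every optimal network then has $\hat y'=\hat y$.

Conversely, let $\theta$ be optimal. Adding a neuron $(\sqrt t\,u,\pm\sqrt t)$ with $\|u\|=1$ changes the loss by $\beta t(1\mp g_\lambda(u))+O(t^2)$, so $\lambda$ is feasible. Multiplying a neuron by $\sqrt{1+t}$ changes the loss by $\beta t$ times its bracket, plus $O(t^2)$. So each bracket vanishes.

Two peaks $u,u'$ with the same sign and activation pattern satisfy $2=|g_\lambda(u+u')|\le\|u+u'\|$, so they coincide. This gives the bound $2^{k+1}$.

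For Lemma 2, a network that interpolates $S$ has the same function $g_\lambda$ in both problems. The last claim follows from the uniqueness of the residual. ∎

### B.2 Proof of Proposition 1

Let $D_a=\operatorname{diag}(\mathbf 1(Zw_a>0))$. By (D1), $D_a$ is an affine function of $\varepsilon$ on each copy. By (D2), $w_a=\gamma_aZ^\top D_a\lambda$. For the moved anchors $(Z',b')$, consider the system

$$\beta\lambda'+\sum_a(B+q_a)\,D_aZ'Z'^\top D_a\lambda'=b',\qquad\Big(\tfrac12\|Z'^\top D_a\lambda'\|^2-\tfrac12\Big)_{a\in\mathcal A}=0\tag{5}$$

in the unknowns $(\lambda',q)\in\mathbb R^k\times\mathcal Q$. The left side of the second equation always belongs to $\mathcal Q$, so the system is square. At $(Z,b)$ it has the solution $(\lambda,0)$, with Jacobian

$$\begin{pmatrix}W&\Phi\\\Phi^\top&0\end{pmatrix}\ \text{ on }\mathbb R^k\times\mathcal Q,\qquad W=\beta I+B\sum_aD_aZZ^\top D_a .$$

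The eigenvalues of $W$ lie between $\Gamma^{-1}$ and $\Gamma^{O(1)}$. By (D3), the Schur complement $\Phi^\top W^{-1}\Phi$ is at least $\Gamma^{-O(1)}$ on $\mathcal Q$. So the inverse Jacobian has norm $\Gamma^{O(1)}$.

The first and second derivatives of (5) are bounded by $\Gamma^{O(1)}$ within distance one of the base point. The contraction proof of the implicit function theorem therefore gives, for $\rho\le\Gamma^{-C}$, a solution within $\Gamma^{O(1)}\rho$ of $(\lambda,0)$. Set $w'_a=\gamma_aZ'^\top D_a\lambda'$ and $c'_a=B+q_a$. The $w'_a$ are unit vectors, and the stated bounds hold.

Let $g'$ be the dual function of $(Z',\lambda')$, and let $\nu=1/(4\Gamma)$. If a unit vector $u$ is within $\nu$ of $w_a$, its activation pattern for $Z'$ is $D_a$, so $g'(u)=\gamma_aw'_a\cdot u$. For every other unit vector, (D2) gives

$$|g'(u)|\le1-\nu^2/2+\Gamma^{O(1)}\rho<1 .$$

Hence $\lambda'$ is feasible, and $w'_a$ is a peak with sign $\gamma_a$ and pattern $D_a$.

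Each coordinate of $\gamma_a\sigma(Z'w'_a)=D_aZ'Z'^\top D_a\lambda'$, as a function of $a$, belongs to $\mathcal Q$. Adding $\mu\perp\mathcal Q$ to the weights therefore leaves the outputs on the anchors unchanged. By (5) the residual is $\beta\lambda'$, and Lemma 1 applies. ∎

### B.3 Proof of Proposition 2

We use the following theorem of Lueker (1998). For $N$ independent uniform variables on $[-1,1]$, with probability at least $1-Ce^{-cN}$, every point of $[-\frac12,\frac12]$ is within $Ce^{-cN}$ of a subset sum.

**Part 1: Signed Gaussian sums.** We claim that there is $c_0>0$ such that, for large $h$ and independent standard Gaussians $G_1,\dots,G_h$, with probability at least $1-e^{-c_0h}$,

$$\text{every }t\in[-1,1]\text{ is within }e^{-c_0h}\text{ of a sum }\textstyle\sum_l\pm G_l.\tag{6}$$

The Gaussian law is a mixture that gives weight $0.4$ to the uniform law on $[-1,1]$. With probability $1-e^{-\Omega(h)}$, all of the following hold:

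- There are two disjoint groups of $\lfloor0.15h\rfloor$ variables drawn from the uniform component.
- The first group satisfies the conclusion of Lueker's theorem.
- In the second group, the positive terms sum to at least $h/40$ and the negative terms sum to at most $-h/40$.
- $|\sum_lG_l|\le h/40$.

Subset sums of the second group come within $\frac12$ of every point of $[-h/40,h/40]$, and the first group reduces the error to $e^{-\Omega(h)}$. Approximating $(t+\sum_lG_l)/2$ by a subset sum gives (6). We set $c_1=c_0/2$, so that $e^{-c_0h}=\omega^2$.

**Part 2: A face cut by $x_i$.** Fix $i$, and write $x_i\cdot e_l=G_l/\|G\|$ with $G\sim\mathcal N(0,I_d)$. With probability $1-e^{-\Omega(h)}$, all of the following hold:

- There is a set $J$ of four indices $l\le h$ with $G_l\in[1,1.01]$.
- $\sum_{l\le h}|G_l|\le h$ and $\|G\|\le\sqrt d/\omega$.
- Property (6) holds for $G_{h+1},\dots,G_r$.

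Put $\varepsilon_l=1$ for $l\in[h]\setminus J$. Since $\omega h/\kappa_r\le1$ for large $h$, (6) lets us choose $\varepsilon_{h+1},\dots,\varepsilon_r$, as functions of $G$, so that

$$\Big|\sum_{l\in[r]\setminus J}\kappa_l\varepsilon_lG_l\Big|\le\omega^2\le0.01\,\omega .$$

Letting the coordinates in $J$ vary gives a face with 16 vertices and center $o_i=\sum_{l\in[r]\setminus J}\kappa_l\varepsilon_le_l$. On this face, $(\|G\|/\omega)\,x_i\cdot u_\varepsilon$ is within $0.05$ of $\sum_{l\in J}\varepsilon_l$.

Let $\chi(\varepsilon)=\prod_{l\in J}\varepsilon_l$ on the face and $\chi=0$ elsewhere. Since $\sum_\varepsilon\chi(\varepsilon)\sigma(\sum_{l\in J}\varepsilon_l)=-4$, the number $\Lambda_i=\sum_\varepsilon\chi(\varepsilon)\sigma(x_i\cdot u_\varepsilon)$ satisfies

$$|\Lambda_i|\ge(4-16\cdot0.05)\,\omega/\|G\|\ge\omega^2/\sqrt d .$$

Set $\mu_i=\chi/\Lambda_i$. It is orthogonal to all polynomials of degree at most three, it has the required size, and it satisfies the identity for $j=i$.

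**Part 3: No other input cuts the face.** Fix $j\ne i$. By Markov's inequality, $\sum_{l\le h}(x_j\cdot e_l)^2\le1/(\omega d)$ except with probability $h\omega$. In that case $|x_j\cdot(u_\varepsilon-o_i)|\le2\sqrt{\omega/d}$ on the face.

Write $x_j=x_i\cos\phi+x'\sin\phi$, where $x'\perp x_i$ is a unit vector and $\sin\phi\ge\eta$. Conditionally on $G$, the vector $(x'\cdot e_l)_{l\le d}$ is uniform on the unit sphere of $G^\perp$. Its inner product with a fixed unit vector of $G^\perp$ has density at most $\sqrt d$.

The coordinates of $o_i$ in the basis $(e_l)$ are determined by $G$, and their projection on $G^\perp$ has norm at least $\frac12$. So $x_j\cdot o_i$ has conditional density at most $2\sqrt d/\eta$. It follows that $|x_j\cdot o_i|>2\sqrt{\omega/d}$, except with probability $8\sqrt\omega/\eta$.

Outside these events, $x_j\cdot u_\varepsilon$ has constant sign on the face. Then $\sigma(x_j\cdot u_\varepsilon)$ is affine there, and hence orthogonal to $\mu_i$. The total failure probability is at most $n^2\eta^{-1}e^{-\Omega(h)}$, which is at most $\delta$ for large $C_1$. ∎

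### B.4 Proof of Proposition 3

Since $Z$ has finitely many submatrices, we may delete the rows with $\lambda_j=0$. We may also assume that any $d$ or fewer rows are linearly independent.

**Claims 1 and 2.** Let $u\in F$, $I_0=\{j:z_j\cdot u=0\}$ and $p=\sum_{z_j\cdot u>0}\lambda_jz_j$. The rows indexed by $I_0$ lie in $u^\perp$, so there are fewer than $d$ of them and they are independent. Taking one-sided derivatives of $g_\lambda\le\|\cdot\|$ at $u$ gives

$$\sum_{j\in I_0}\lambda_j\sigma(z_j\cdot v)\le(u-p)\cdot v\qquad\text{for all }v .$$

Choosing $v$ orthogonal to these rows shows that $u-p=\sum_{j\in I_0}t_jz_j$ for some numbers $t_j$. Choosing $z_j\cdot v=\pm1$, with $v$ orthogonal to the other rows in $I_0$, gives $\lambda_j\le t_j\le0$. So $I_0\cap P=\emptyset$, and claim 1 holds with $s_j=t_j/\lambda_j$ on $I_0$.

Suppose $u,u'\in F$ have the same signs on $P$. On this pair, the terms of $g_\lambda$ indexed by $P$ are additive and the others are superadditive. Thus $2\le g_\lambda(u+u')\le\|u+u'\|$, and $u=u'$.

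**Claim 3.** Fix a finite list of sign vectors in $\{-,0,+\}^k$, indexed by $a$. Consider the tuples $(Z,\lambda,(u_a,s_a)_a)$ in which each $u_a$ is a unit vector, $Zu_a$ has the prescribed signs, and claim 1 holds. They form a semialgebraic set, which is a finite union of smooth manifolds. By Sard's theorem, almost every $Z$ is a regular value of the projection from each of these manifolds, for each of the countably many lists.

At a tuple above such a $Z$, every velocity $\dot Z$ lifts to a tangent vector. Differentiate $\|u_a\|^2=1$ along it, using $u_a=\sum_js_{aj}\lambda_jz_j$. For each $j$, either $s_{aj}$ is constant or $z_j\cdot u_a=0$, so the terms containing $\dot s_{aj}$ vanish. We obtain

$$\sum_j\dot\lambda_j\,\sigma(z_j\cdot u_a)+\sum_j\lambda_js_{aj}\,(\dot z_j\cdot u_a)=0\qquad\text{for all }a .$$

Let the $u_a$ list $F$. Take $\dot z_j=v/\lambda_j$ for one index $j$, and zero for the others. Then $s_j(u)(v\cdot u)$ is a linear combination of the $k$ functions $\sigma(z_i\cdot u)$ on $F$, so $\dim V\le k$. Finally,

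$$(v\cdot u)(v'\cdot u)=\sum_j\lambda_j(z_j\cdot v')\,s_j(u)(v\cdot u)\in V .\qquad∎$$

### B.5 Proof of Proposition 4

It suffices to bound $|F|$, in the notation of Proposition 3.

**Part 1: Arbitrary dimension.** Let $U$ be the space of linear functions on $F$. Since $F$ lies in the row space of $Z$, we have $\dim U\le k$ and $\dim(U+V)\le2k$.

For real $t>0$, let $N(t)$ be the largest size of a subset of $F$ whose span has dimension at most $t$, or $1$ if that is larger. Then $|F|\le N(k)$, and $N(t)=1$ for $t<1$.

Fix $t\ge1$ and start with $W=U$. While some $j\in P$ satisfies $\dim(W+s_jU)>\dim W+t/3$, replace $W$ by $W+s_jU$. This selects a set $J$ of at most $6k/t$ indices. At the end, for every $j\in P$, the subspace

$$Y_j=\{v\in\mathbb R^d:\ s_j(u)(v\cdot u)\in W\}$$

has codimension at most $t/3$.

Let $E\subseteq F$ span at most $t$ dimensions, and suppose that $(s_i)_{i\in J}$ is constant on $E$. Then every function in $W$ is linear on $E$. For $j\in P$, split $E$ into $E_0$ and $E_1$ according to the value of $s_j$.

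If $v\in Y_j$, some linear function vanishes on $E_0$ and equals $v\cdot u$ on $E_1$. So $v$ is orthogonal to $\operatorname{span}E_0\cap\operatorname{span}E_1$, and this intersection has dimension at most $t/3$. Consequently one of $E_0,E_1$ spans at most $2t/3$ dimensions.

Remove such a part for each $j\in P$. The remaining points agree on all $s_j$ with $j\in P$, so at most one point remains. Hence $|E|\le(k+1)N(2t/3)$, and

$$N(t)\le S(t)\,(k+1)\,N(2t/3),$$

where $S(t)$ bounds the number of sign patterns of at most $6k/t$ hyperplanes in dimension at most $t$. We always have $S(t)\le2^{6k/t}$. For $t\le\sqrt k$, the Sauer–Shelah bound gives $S(t)\le(6ek/t^2)^t$.

Iterate over the values $t=k(2/3)^i\ge1$. This yields

$$\log|F|\le\sum_{t>\sqrt k}\frac{6k}t+\sum_{t\le\sqrt k}t\log\frac{6ek}{t^2}+O(\log^22k)=O(\sqrt k),$$

since the terms of both sums decay geometrically away from $t=\sqrt k$.

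**Part 2: The case $d\ge k$.** The rows of $Z$ are independent, so each $s_j$ with $j\in P$ is a linear function of $u$. Thus $V$ contains $s_is_j$, $s_j=s_j^2$ and $1=\|u\|^2$.

Identify $F$ with a subset of $\{0,1\}^P$. Order the square-free monomials by degree and then lexicographically. Keep those that are not linear combinations of earlier ones on $F$. The kept monomials form a basis of $\mathbb R^F$ and are closed under taking divisors. At most $k$ of them have degree at most two.

The kept monomials of degree two define a graph with at most $k\le\binom q2$ edges, where $q=\lceil\sqrt{2k}\rceil+1$. Every kept monomial of degree $i\ge2$ is an $i$-clique of this graph. By the Kruskal–Katona theorem, a graph with at most $\binom q2$ edges has at most $\binom qi$ such cliques. Therefore $|F|\le k+2^q\le C2^{\sqrt{2k}}$. ∎
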